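Claude

*Autonomous unpublished manuscript*

*Article*

# Edge Tests under Nonparanormal Graphical Models: A Short Proof of a Corrected Limit Theorem

**Abstract:** Zhang (2020) stated that a bias-corrected residual covariance computed from Winsorized normal scores has the same normal limit as its oracle version. We show that the statement is false as printed. Its centering term lacks a normalizing factor, and at the recommended truncation level the statistic diverges on an absent edge of a three-variable Gaussian model. We then give a short, self-contained proof of a corrected statement. With the factor restored, the claimed limit holds for truncation levels $1/n\le\delta_n=o(n^{-1/2}\log n)$, under weaker conditions on the regression estimates than the original ones. It suffices that the latent variances and the column $\ell_1$ norms of the precision matrix be bounded, that $\log p=o(\sqrt n)$, and that the marginal scales be estimated uniformly within $o_p(n^{-1/4})$. The upper limit on $\delta_n$ is sharp. Under stronger rate conditions, including $\log p=O(n^{1/4})$, the same argument gives the limit at the original truncation level after an explicit bias is subtracted.

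**Keywords:** nonparanormal graphical model; partial correlation; normal scores; Winsorization; asymptotic normality

## 1. Background

To compare gene networks across biological conditions edge by edge, one needs a statistic for each edge whose distribution is approximately known. For Gaussian graphical models, Liu (2013) [1] obtained such a statistic by correcting the covariance of nodewise regression residuals, and Liu (2017) [2] developed tests for several networks. Expression data are seldom Gaussian, which motivates the following model of Liu et al. (2009) [3].

**Definition 1.** *A random vector $Y\in\mathbb R^p$ is nonparanormal if $X=(f_1(Y_1),\dots,f_p(Y_p))\sim N(\mu,\Sigma)$ for some strictly increasing functions $f_1,\dots,f_p$.*

Zhang (2020) [4] inserted the Winsorized normal scores of [3] into Liu's statistic. The main result of that paper, its Equation (6), asserts that the Gaussian limit is preserved. **This result is false as printed, so it cannot be proved literally.** We make its regularity conditions explicit, restore a missing factor, and establish three results:

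- Theorem 1 gives the claimed limit at smaller truncation levels.
- Theorem 2 gives the bias at larger levels, including the one in [4], under stronger rate conditions.
- Corollary 1 shows that the change of level is unavoidable.

Several earlier results are related. Klaassen and Wellner (1997) [5] proved efficiency of the normal-scores correlation in the bivariate model. Xue and Zou (2012) [6] studied rank-based estimation of the graph, while Gu et al. (2015) [7] and Barber and Kolar (2018) [8] constructed edge tests from Kendall's tau. Mai et al. (2023) [9] proved uniform convergence of normal scores in high dimensions, and Chang et al. (2026) [10] used these scores to test conditional independence.

The closest work is that of Zhao (2026) [11], who showed that the untruncated normal-score correlation matrix is entrywise within $O_p\{(\log p+\log\log n)/n\}$ of its oracle. The shortest route we know from the literature to a corrected theorem would combine that result with the proof in [1]. It involves a Wasserstein estimate of Bobkov and Ledoux [12], expansions of two correlation matrices, and a separate Gaussian analysis of the residuals.

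Our proof needs none of these three steps. It treats imputation error and regression error together, as one perturbation of the residuals. Conditioning removes all columns but one from each linear term, and the contribution of the last column cancels in the statistic without being evaluated. The scores therefore need only be accurate to $o_p(n^{-1/4})$, and the variance of a binomial distribution is enough to control the ranks.

Some ingredients are not ours. The use of independence between a regression error and the other columns, and the cancellation of coefficient errors, come from [1]. Lipschitz concentration of the score error, and conditional normality of its cross terms, appear in [11]. The sufficiency of an $n^{-1/4}$ rate after first-order cancellation is a familiar semiparametric principle [13].

We use the following notation. There are $n$ independent observations from one class, and $Y_a,X_a\in\mathbb R^n$ now denote the observed and latent *columns* of variable $a$. Write $\Sigma=(\sigma_{ab})$, $\Omega=\Sigma^{-1}=(\omega_{ab})$, $\sigma_a=\sqrt{\sigma_{aa}}$ and $Z_a=(X_a-\mu_a)/\sigma_a$. Scalar functions act on vectors entrywise. The sample covariance and standard deviation are

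$$\langle y,z\rangle=\frac1n\sum_{m=1}^n(y_m-\bar y)(z_m-\bar z),\qquad \|y\|=\langle y,y\rangle^{1/2},$$

and $\hat\Sigma=(\langle X_a,X_b\rangle)$. We consider a pair $i\ne j$ with partial correlation $\rho=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$. The dimension, the model and the pair may all depend on $n$.

Section 2 states the theorems and Section 3 gives the counterexample. Sections 4 and 5 discuss their scope. Appendix A contains the whole proof of Theorem 1, and Appendix B proves the other results.

## 2. Statistical Methods

### 2.1. The Winsorized Statistic

Throughout, the truncation level satisfies $1/n\le\delta_n=o(n^{-1/4})$. For large $n$ this range contains the level used in [3,4],

$$\delta_n^\circ=\frac{1}{4n^{1/4}\sqrt{\pi\log n}}.$$

Put $t=\Phi^{-1}(1-\delta_n)$ and define

$$\psi(z)=\max\{-t,\min(z,t)\},\qquad g(z)=z-\psi(z),\qquad Q=\psi\circ\Phi^{-1}.$$

If $R_{ma}$ is the rank of $Y_{ma}$ in its column, the imputed data are

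$$Z^*_{ma}=Q(R_{ma}/n),\qquad X_a^*=\bar Y_a+\hat\sigma_aZ_a^*.$$

In [4], $\hat\sigma_a=\|Y_a\|$. We allow any positive symmetric function of the column $Y_a$.

Let $\beta_{a,l}=-\omega_{al}/\omega_{ll}$ be the coefficient of variable $a$ in the population regression of latent variable $l$ on the others. Write $\beta_l=(\beta_{a,l})_{a\ne l}$, and let $\epsilon_l\in\mathbb R^n$ be the vector of regression errors. Given estimates $\hat\beta_l$, which may depend on all the data, set

$$\epsilon_l^*=X_l^*-\sum_{a\ne l}\hat\beta_{a,l}X_a^*,\qquad r_{kl}=\langle\epsilon_k^*,\epsilon_l^*\rangle,\qquad s_{kl}=\langle\epsilon_k,\epsilon_l\rangle .$$

The statistic is

$$S_{ij}^*=\sqrt{\frac{n}{r_{ii}r_{jj}}}\;T,\qquad T=r_{ij}+r_{ii}\hat\beta_{i,j}+r_{jj}\hat\beta_{j,i}.$$

Its oracle version $S_{ij}$ uses $X$ in place of $X^*$. With $b_{ij}=\omega_{ii}s_{ii}+\omega_{jj}s_{jj}-1$, the assertion of [4] is

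$$S_{ij}^*+b_{ij}\frac{\omega_{ij}}{\omega_{ii}\omega_{jj}}\xrightarrow{D}N(0,1+\rho^2).\tag{1}$$

For fixed $\rho\neq0$, the statistic grows like $\sqrt n\rho$, whereas the term added in (1) is bounded in probability. As the Gaussian result [1, Proposition 3.1] indicates, that term needs a normalizing factor. We replace it by

$$C_{ij}=\sqrt{\frac{n}{s_{ii}s_{jj}}}\;b_{ij}\frac{\omega_{ij}}{\omega_{ii}\omega_{jj}}.$$

Both centerings vanish when $\omega_{ij}=0$.

### 2.2. Limit Theorems for One Class

We assume throughout that, for a constant $c_0$ and a deterministic sequence $\eta_n$,

$$\max_a\sigma_{aa}\le c_0,\qquad\max_a\omega_{aa}\le c_0,\qquad\max_a|\hat\sigma_a-\sigma_a|=O_p(\eta_n).\tag{2}$$

The first two bounds are those of [1]. The third puts the imputed data on the scale to which $\beta$ refers. Under the convention $\operatorname{Var}(Y_{1a})=\sigma_{aa}$ of [3], sample standard deviations satisfy it with $\eta_n=\sqrt{\log p/n}$ if the margins are uniformly sub-Gaussian and $\log p\le n$. Under the convention $\sigma_{aa}=1$ of [6], one can take $\hat\sigma_a=1$ and $\eta_n=0$, with no moment assumption.

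Define

$$L_n=1+\max_{l\in\{i,j\}}\|\beta_l\|_{\ell_1},\qquad\gamma_n=\eta_n+\frac{\log n+\sqrt{\log p}}{\sqrt n}.$$

Let $d_l\in\mathbb R^p$ have entries $d_{al}=\beta_{a,l}-\hat\beta_{a,l}$ for $a\neq l$, and $d_{ll}=0$.

**Theorem 1.** *Assume (2). Suppose that, for $l=i,j$,*

$$\|d_l\|_{\ell_1}=o_p\big((\log p)^{-1/2}\big),\qquad\min\big\{\lambda_{\max}(\Sigma)\|d_l\|_{\ell_2}^2,\ d_l^T\hat\Sigma d_l\big\}=o_p(n^{-1/2}),\tag{3}$$

*and that*

$$L_n^2\,(\gamma_n^2+\delta_n/\log n)=o(n^{-1/2}).\tag{4}$$

*Then $S_{ij}^*-S_{ij}=o_p(1)$, and*

$$\frac{S_{ij}^*+C_{ij}}{\sqrt{1+\rho^2}}\xrightarrow{D}N(0,1),\qquad\frac{S_{ij}^*-\sqrt n\rho}{1-\rho^2}\xrightarrow{D}N(0,1).\tag{5}$$

The first limit is the corrected form of (1). Condition (7) of [4] requires the second part of (3), together with $\|d_l\|_{\ell_1}=o_p(\sqrt{\log p/n})$. Since (4) forces $\log p=o(\sqrt n)$, Theorem 1 covers every estimator allowed there.

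For regularity conditions and estimation rates, [4] refers to [6], whose Corollary 2 assumes bounded column $\ell_1$ norms of $\Omega$. In that setting $L_n=O(1)$, and (4) reduces to

$$\log p=o(\sqrt n),\qquad\eta_n=o(n^{-1/4}),\qquad\delta_n=o(n^{-1/2}\log n).$$

**Remark 1.** A bounded spectrum can replace the $\ell_1$ condition. Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that $\max_aE(\hat\sigma_a-\sigma_a)^2=O(\eta_n^2)$. Then Theorem 1 holds with $L_n$ replaced by $1$.

The level $\delta_n^\circ$ violates (4). To describe its effect, put

$$W_l=\omega_{ll}^{-1/2}\sum_a\omega_{al}\sigma_a\,g(Z_a),\qquad B_n=E\Big[W_{1i}W_{1j}+\frac\rho2\big(W_{1i}^2+W_{1j}^2\big)\Big],$$

where $W_{1l}$ is the first entry of $W_l$.

**Theorem 2.** *Assume (2), $L_n=O(1)$, $\log p=O(n^{1/4})$, $\eta_n=O(n^{-3/8})$, and $\|d_l\|_{\ell_1}=O_p(n^{-3/8})$ for $l=i,j$. For any level $1/n\le\delta_n=o(n^{-1/4})$, both limits in (5) hold with $S_{ij}^*-\sqrt nB_n$ in place of $S_{ij}^*$. Hence they hold for $S_{ij}^*$ itself if and only if $\sqrt nB_n\to0$.*

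In this range of $p$, Condition (7) of [4] again implies our condition on $d_l$. The range is no narrower than the one implicit in [4], whose remainder $n^{-3/4}\log p\log n$ must be $o(n^{-1/2})$.

### 2.3. Comparing Two Classes

Suppose that two independent samples each satisfy Theorem 1, and put $\hat\rho_k=S_{ij}^{(k)*}/\sqrt{n_k}$ for class $k$. If the two partial correlations are equal, the second limit in (5) and Slutsky's lemma give

$$\frac{\hat\rho_1-\hat\rho_2}{\sqrt{(1-\hat\rho_1^2)^2/n_1+(1-\hat\rho_2^2)^2/n_2}}\xrightarrow{D}N(0,1).$$

## 3. A Counterexample

Let $X_3,\xi_1,\xi_2$ be independent $N(0,I_n)$ vectors, and set

$$X_l=\tfrac12X_3+\tfrac{\sqrt3}{2}\xi_l\quad(l=1,2),\qquad Y=X,\qquad\hat\sigma_a=\|Y_a\|.\tag{6}$$

Here $\omega_{12}=0$. Thus (1) predicts a standard normal limit for $S_{12}^*$, however its centering is normalized.

**Corollary 1.** *In model (6), take any coefficient estimates with error $O_p(n^{-3/8})$, for example the true coefficients. For $1/n\le\delta_n=o(n^{-1/4})$,*

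$$S_{12}^*\xrightarrow{D}N(0,1)\quad\Longleftrightarrow\quad\delta_n=o(n^{-1/2}\log n).$$

*At the level $\delta_n^\circ$, the bias $\sqrt nB_n$ has exact order $n^{1/4}(\log n)^{-3/2}$, and $S_{12}^*\to+\infty$ in probability.*

The appendix of [4] also mentions bounded regression coefficients and the condition $\lambda_{\min}(\Sigma)=o\{(\log p/n)^{3/4}\}$. These do not rescue (1). Adjoin an independent block of $n$ Gaussian variables with precision matrix $I+\mathbf 1\mathbf 1^T$. Then $p=n+3$, all coefficients are at most $1/2$ in absolute value, and $\lambda_{\min}(\Sigma)=1/(n+1)$ for large $n$. Theorem 2 still applies to the pair $(1,2)$, with the same $B_n$.

## 4. Discussion

The example locates an error in the original proof. Let $\tilde\Sigma$ be the sample covariance of the imputed data. That proof bounds $\beta_i^T(\tilde\Sigma-\hat\Sigma)_{-i,-j}\beta_j$ by $O_p(n^{-3/4}\log p\log n)$. In model (6), at the level $\delta_n^\circ$, this quantity equals $-\delta_n^\circ\{1+o_p(1)\}$, which is much larger (Appendix B.2). The divergence of the statistic is nevertheless slow. At $n=100$, the bias $\sqrt nB_n$ in this example is below $0.05$, so our result does not conflict with the simulations in [4].

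The centering $C_{ij}$ uses $s_{ii}s_{jj}$ where [1] uses $r_{ii}r_{jj}$. For oracle data the two versions differ by $o_p(1)$, by (A4) below. For imputed data the second version cannot hold in the generality of Theorem 1. Multiplying every $\hat\sigma_a$ by $1+n^{-1/2}$ preserves the hypotheses and leaves $S_{ij}^*$ unchanged, but it shifts that centering by $2\rho+o_p(1)$.

Our results concern one edge at a time. False discovery rate control also requires tail approximations and control of dependence between edges, which we do not prove. We claim sharpness only for the upper limit on the truncation level.

## 5. Conclusions

The main result of [4] needs a normalized centering, together with either less truncation or a bias correction. Under (2)–(4), the corrected limit follows from one conditioning argument and one cancellation. Within the range considered here, $\delta_n=1/n$ makes (4) easiest to satisfy and requires no other change to the statistic.

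## Appendix A. Proof of Theorem 1

Write $x\doteq y$ when $x-y=o_p(n^{-1/2})$. Besides the central limit theorem, we use two standard facts [14].

**(F1)** If $F:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $Z\sim N(0,I_n)$, then $P\{F(Z)>EF(Z)+x\}\le e^{-x^2/2}$ for $x>0$. A union bound gives $\max_aF(Z_a)\le EF(Z)+O_p(\sqrt{\log p})$.

**(F2)** For Gaussian data with bounded variances and $\log p\le n$, Bernstein's inequality and a union bound give $\max_{a,b}|\hat\Sigma_{ab}-\sigma_{ab}|=O_p(\sqrt{\log p/n})$.

Multiply $X_a$ and $X_a^*$ by $\sqrt{\omega_{aa}}$, and rescale the coefficients accordingly. This leaves $S_{ij}^*$, $S_{ij}$, $C_{ij}$, $\rho$ and $B_n$ unchanged. It alters the hypotheses only by constants, because $c_0^{-1}\le1/\sigma_{aa}\le\omega_{aa}\le c_0$. We may therefore assume that **$\omega_{aa}=1$ for every $a$.** Then

$$\epsilon_l=\sum_a\omega_{al}(X_a-\mu_a),\qquad\operatorname{Cov}(\epsilon_{1l},X_{1a})=I\{a=l\},\qquad\operatorname{Cov}(\epsilon_{1k},\epsilon_{1l})=\omega_{kl},$$

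and $\beta_{i,j}=\beta_{j,i}=-\omega_{ij}=\rho$.

### A.1. Accuracy of the Scores

Put $D_a=X_a^*-X_a$ and $\kappa_n=Eg(Z_{11})^2$. Mills' ratio gives $\delta_n\sim\phi(t)/t$ and $t^2\asymp\log n$, so

$$\kappa_n=\frac{2\phi(t)}{t^3}\int_0^\infty w^2e^{-w-w^2/(2t^2)}\,dw\sim\frac{4\delta_n}{t^2}\asymp\frac{\delta_n}{\log n}.\tag{A1}$$

**Lemma A1.** *If $\gamma_n\to0$, then*

$$\max_a\|X_a^*\|=O_p(1),\qquad\max_a\|D_a+\sigma_ag(Z_a)\|=O_p(\gamma_n),\qquad\max_a\|D_a\|=O_p(\gamma_n+\sqrt{\kappa_n}).$$

*Proof.* Take $n$ large enough that $t\ge1$, and write $u_0=\min(u,1-u)$. Concavity of $\phi\circ\Phi^{-1}$ gives $\phi(\Phi^{-1}(u))\ge u_0/2$, so $0\le Q'(u)\le2/u_0$ almost everywhere. Consequently

$$|Q(w)-Q(u)|\le4t\min\{1,|w-u|/u_0\}.$$

Indeed, integrate $Q'$ if $|w-u|\le u_0/2$, and use $|Q|\le t$ otherwise.

The columns $Y_a$ and $Z_a$ have the same ranks. Given $\Phi(Z_{ma})=u$, the variable $R_{ma}-1$ is therefore binomial with parameters $n-1$ and $u$. The conditional mean of $(R_{ma}/n-u)^2$ is at most $u_0/n+n^{-2}$, which is at most $2u_0/n$ when $u_0\ge1/n$. Hence

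$$E\{Z_{ma}^*-\psi(Z_{ma})\}^2\le16t^2\int_0^1\min\Big\{1,\frac{2}{nu_0}\Big\}\,du=O\Big(\frac{\log^2n}{n}\Big).\tag{A2}$$

Each $Z_a^*$ is a permutation of $q=(Q(m/n))_{m\le n}$. Thus $\|Z_a^*\|=\|q\|$ is deterministic, and it is bounded by (A2). This proves the first assertion.

Let $z^\uparrow$ be the increasing rearrangement of $z$. Sorting is 1-Lipschitz by the rearrangement inequality, and $\psi$ and $g$ are also 1-Lipschitz. Applying (F1) to $\|q-\psi(z^\uparrow)\|_{\ell_2}$ and to $\|g(z)\|_{\ell_2}$ gives

$$\max_a\|Z_a^*-\psi(Z_a)\|=O_p(\gamma_n),\qquad\max_a\|g(Z_a)\|=O_p(\gamma_n+\sqrt{\kappa_n}).$$

The other two assertions follow because, up to a constant vector,

$$D_a+\sigma_ag(Z_a)=(\hat\sigma_a-\sigma_a)Z_a^*+\sigma_a\{Z_a^*-\psi(Z_a)\}.\tag{A3}$$

∎

### A.2. Conditioning and Cancellation

For $k,l\in\{i,j\}$, define

$$P_l=\sum_ad_{al}X_a^*,\qquad N_l=\sum_a\omega_{al}D_a,\qquad h_l=\langle\epsilon_l,D_l\rangle,\qquad G_{kl}=\langle P_k+N_k,\,P_l+N_l\rangle.$$

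Up to a constant vector, $\epsilon_l^*=\epsilon_l+P_l+N_l$. For a symmetric array $M$, put

$$\Lambda(M)=M_{ij}+\frac\rho2(M_{ii}+M_{jj}).$$

**Lemma A2.** *Let each $X_a^*$ be any function of the column $X_a$, with $\max_a\|X_a^*\|=O_p(1)$. Suppose that, for $l=i,j$,*

$$\|d_l\|_{\ell_1}\sqrt{\log p}=o_p(1),\qquad\|P_l\|+|h_l|=o_p(n^{-1/4}),\qquad\|N_l\|+\|D_l\|=o_p(n^{-1/8}).$$

*Then $S_{ij}^*/\sqrt n\doteq\rho+\Lambda(s)+\Lambda(G)$.*

*Proof.* The error $\epsilon_k\sim N(0,I_n)$ is independent of the columns $(X_a)_{a\ne k}$. Conditionally on these columns, $\langle\epsilon_k,y\rangle\sim N(0,\|y\|^2/n)$ for every vector $y$ that they determine. Taking $y=X_a^*$ for $a\ne k$, and then $y=N_l-\omega_{kl}D_k$, we obtain

$$\max_{a\ne k}|\langle\epsilon_k,X_a^*\rangle|=O_p\big(\sqrt{\log p/n}\big),\qquad\langle\epsilon_k,N_l\rangle\doteq\omega_{kl}h_k.$$

The first bound and the $\ell_1$ hypothesis give $\langle\epsilon_k,P_l\rangle\doteq d_{kl}\langle\epsilon_k,X_k^*\rangle$. The left side is $o_p(n^{-1/4})$ by the Cauchy–Schwarz inequality, and

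$$\langle\epsilon_k,X_k^*\rangle=\langle\epsilon_k,X_k\rangle+h_k=1+o_p(n^{-1/4}).$$

Hence $d_{kl}=o_p(n^{-1/4})$ and $\langle\epsilon_k,P_l\rangle\doteq d_{kl}$. Expanding $r_{kl}$ now yields

$$r_{kl}\doteq s_{kl}+G_{kl}+d_{kl}+d_{lk}+\omega_{kl}(h_k+h_l).\tag{A4}$$

In particular $r_{kk}=1+o_p(n^{-1/4})$, so $\sqrt{r_{ii}r_{jj}}\doteq(r_{ii}+r_{jj})/2$. Since $\hat\beta_{i,j}=\rho-d_{ij}$ and $\hat\beta_{j,i}=\rho-d_{ji}$,

$$\begin{aligned}T-\rho\sqrt{r_{ii}r_{jj}}&\doteq\Lambda(r)-d_{ij}-d_{ji}\\&\doteq\Lambda(s)+\Lambda(G)-\rho(h_i+h_j)+\frac\rho2(2h_i+2h_j)\\&=\Lambda(s)+\Lambda(G).\end{aligned}$$

The last expression is $o_p(n^{-1/4})$, because $s_{kl}=\omega_{kl}+O_p(n^{-1/2})$, $\Lambda(\Omega)=0$ and $G_{kl}=o_p(n^{-1/4})$. Dividing it by $\sqrt{r_{ii}r_{jj}}=1+o_p(n^{-1/4})$ therefore changes it by $o_p(n^{-1/2})$. ∎

### A.3. The Normal Limits

By Lemma A1, (A1) and (4), we have $L_n\max_a\|D_a\|=o_p(n^{-1/4})$. Thus $\|N_l\|$, $\|D_l\|$ and $h_l$ are $o_p(n^{-1/4})$. By (F2) and the first part of (3),

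$$d_l^T\hat\Sigma d_l\doteq d_l^T\Sigma d_l\le\lambda_{\max}(\Sigma)\|d_l\|_{\ell_2}^2.$$

The second part of (3) then gives

$$\|P_l\|\le(d_l^T\hat\Sigma d_l)^{1/2}+\|d_l\|_{\ell_1}\max_a\|D_a\|=o_p(n^{-1/4}).$$

So Lemma A2 applies with $G_{kl}\doteq0$, and

$$S_{ij}^*=\sqrt n\rho+\sqrt n\Lambda(s)+o_p(1).\tag{A5}$$

The same argument applies with $X^*=X$, which proves $S_{ij}^*-S_{ij}=o_p(1)$.

Write $\epsilon_i,\epsilon_j=\sqrt{(1-\rho)/2}\,U\pm\sqrt{(1+\rho)/2}\,V$, with $U,V$ independent $N(0,I_n)$ vectors. The variables $A_1=\sqrt n(\|U\|^2-1)$ and $A_2=\sqrt n(\|V\|^2-1)$ are independent and converge to $N(0,2)$. Also,

$$\frac{C_{ij}}{\sqrt n}=-\rho\,\frac{s_{ii}+s_{jj}-1}{\sqrt{s_{ii}s_{jj}}}\doteq-\frac\rho2(s_{ii}+s_{jj}).$$

Substitution into (A5) gives

$$S_{ij}^*+C_{ij}=\frac{1-\rho}{2}A_1-\frac{1+\rho}{2}A_2+o_p(1),\qquad S_{ij}^*-\sqrt n\rho=\frac{1-\rho^2}{2}(A_1-A_2)+o_p(1).$$

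The asymptotic variances are $1+\rho^2$ and $(1-\rho^2)^2$. Finally, $1-\rho^2$ is bounded away from zero. Its reciprocal is the conditional variance of variable $i$ given all variables other than $i$ and $j$, and so is at most $\sigma_{ii}$. This proves (5), on passing to subsequences along which $\rho$ converges if it depends on $n$. ∎

## Appendix B. Proofs of the Remaining Results

Let $H_k$ be the orthonormal Hermite polynomials. If $\zeta,\zeta'$ are jointly normal with standard margins and correlation $r$, Mehler's identity states that $EH_k(\zeta)H_l(\zeta')=r^kI\{k=l\}$. Integration by parts also gives $E\zeta g(\zeta)=Eg'(\zeta)=2\delta_n$.

### B.1. Proof of Theorem 2

Normalize $\omega_{aa}=1$ as before. The hypotheses give $\gamma_n=O(n^{-3/8})$ and $\|d_l\|_{\ell_1}\sqrt{\log p}=o_p(1)$. By Lemma A1, (A1) and $L_n=O(1)$,

$$\|P_l\|+\|N_l+W_l\|=O_p(n^{-3/8}),\qquad\|W_l\|+\|D_l\|=o_p(n^{-1/8}).\tag{A6}$$

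Since $E(\epsilon_l\mid Z_l)=Z_l/\sigma_l$, Lemma A1 and Chebyshev's inequality give

$$h_l=-\sigma_l\langle\epsilon_l,g(Z_l)\rangle+O_p(n^{-3/8})=-2\delta_n+O_p(n^{-3/8})=o_p(n^{-1/4}).$$

Thus Lemma A2 applies. Moreover, (A6) and the Cauchy–Schwarz inequality show that $G_{kl}\doteq\langle W_k,W_l\rangle$.

The pairs $(W_{mi},W_{mj})$ are independent, identically distributed and centered. By Minkowski's inequality, $EW_{1l}^4=O\{Eg(\zeta)^4\}=o(1)$. Chebyshev's inequality therefore gives $\langle W_k,W_l\rangle\doteq EW_{1k}W_{1l}$, and so $\Lambda(G)\doteq B_n$. Hence (A5) holds for $S_{ij}^*-\sqrt nB_n$, and the limits follow as in Appendix A.3. ∎

### B.2. Proof of Corollary 1

Theorem 2 applies with $\eta_n=n^{-1/2}$, $\rho=0$ and $W_l=\sqrt{4/3}\,\{g(X_l)-g(X_3)/2\}$. Expand the odd function $g$ as $\sum_{k\text{ odd}}c_kH_k$. Then $c_1=2\delta_n$ and $\sum c_k^2=\kappa_n$. Variables 1 and 2 have correlation $1/4$, and each has correlation $1/2$ with variable 3. By Mehler's identity,

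$$B_n=\frac43\sum_{k\text{ odd}}c_k^2\Big(4^{-k}-2^{-k}+\frac14\Big)=\frac43\sum_{k\text{ odd}}c_k^2\Big(\frac12-2^{-k}\Big)^2.$$

The term $k=1$ vanishes, and for $k\ge3$ the square lies between $9/64$ and $1/4$. Therefore

$$\tfrac3{16}(\kappa_n-4\delta_n^2)\le B_n\le\tfrac13\kappa_n.$$

By (A1), $\delta_n^2=o(\kappa_n)$ and $\sqrt nB_n\asymp\sqrt n\,\delta_n/\log n$. Both assertions follow from Theorem 2. ∎

For the calculation quoted in Section 4, (A2) gives $\|q\|^2=E\psi(\zeta)^2+O(n^{-1/2}\log n)$, and $E\psi(\zeta)^2=1-4\delta_n+\kappa_n$. At the level $\delta_n^\circ$, it follows that

$$\beta_1^T(\tilde\Sigma-\hat\Sigma)_{-1,-2}\beta_2=\tfrac14\|X_3\|^2(\|q\|^2-1)=-\delta_n^\circ\{1+o_p(1)\}.$$

### B.3. Proof of Remark 1

The factor $L_n$ was used only to bound $N_l$. We replace that bound by a known inequality for Gaussian vectors (compare [15]). Let $K$ be the latent correlation matrix and $\lambda=\lambda_{\max}(K)$. For square-integrable functions $F_a:\mathbb R^n\to\mathbb R$ with $EF_a(Z_a)=0$,

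$$E\Big\{\sum_aF_a(Z_a)\Big\}^2\le\lambda\sum_aEF_a(Z_a)^2.$$

To see this, expand each $F_a$ in products of Hermite polynomials. A product of total degree $k\ge1$ contributes a quadratic form in the entrywise power $K^{\circ k}$. The matrix $\lambda I-K^{\circ k}=(\lambda I-K)\circ K^{\circ(k-1)}$ is positive semidefinite by the Schur product theorem, which proves the inequality.

The entries of $D_a-\bar D_a$ are exchangeable and sum to zero, so each has mean zero. Applying the inequality to each entry, and using (A2) and (A3), we obtain

$$E\|N_l\|^2\le\lambda\sum_a\omega_{al}^2\,E\|D_a\|^2=O(\gamma_n^2+\kappa_n),$$

because $\lambda$ and $\sum_a\omega_{al}^2\le\lambda_{\max}(\Omega)^2$ are bounded. The rest of Appendix A.3 is unchanged. ∎

## References

1. Liu, W. Gaussian graphical model estimation with false discovery rate control. *Ann. Stat.* **2013**, *41*, 2948–2978.
2. Liu, W. Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Ann. Stat.* **2017**, *45*, 2680–2707.
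3. Liu, H.; Lafferty, J.; Wasserman, L. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* **2009**, *10*, 2295–2328.
4. Zhang, Q. Testing differential gene networks under nonparanormal graphical models with false discovery rate control. *Genes* **2020**, *11*, 167.
5. Klaassen, C.A.J.; Wellner, J.A. Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli* **1997**, *3*, 55–77.
6. Xue, L.; Zou, H. Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Stat.* **2012**, *40*, 2541–2571.
7. Gu, Q.; Cao, Y.; Ning, Y.; Liu, H. Local and global inference for high dimensional nonparanormal graphical models. *arXiv* **2015**, arXiv:1502.02347.
8. Barber, R.F.; Kolar, M. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Stat.* **2018**, *46*, 3422–3450.
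9. Mai, Q.; He, D.; Zou, H. Coordinatewise Gaussianization: Theories and applications. *J. Am. Stat. Assoc.* **2023**, *118*, 2329–2343.
10. Chang, J.; Du, Y.; He, J.; Yao, Q. Testing independence and conditional independence in high dimensions via coordinatewise Gaussianization. *J. Am. Stat. Assoc.* **2026**, in press; arXiv:2504.02233.
11. Zhao, T. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. *arXiv* **2026**, arXiv:2612.30003.
12. Bobkov, S.; Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Am. Math. Soc.* **2019**, *261*, No. 1259.
13. Chernozhukov, V.; Chetverikov, D.; Demirer, M.; Duflo, E.; Hansen, C.; Newey, W.; Robins, J. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **2018**, *21*, C1–C68.
14. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*; Oxford University Press: Oxford, UK, 2013.
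15. Guo, Z.; Zhang, C.-H. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stoch. Process. Appl.* **2022**, *150*, 1037–1058.
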